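# How Correct Can a Significance Test Be in Misspecified Linear Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model is often fitted when the ground truth is not linear, and each coefficient is then reported with a p-value. Teng and Yuan (2020) improve such p-values with machine learning and unlabeled data. They score a test by the Kolmogorov–Smirnov (KS) distance between its actual and nominal null distributions, and prove an asymptotic guarantee.

We determine how small this distance can be for a powerful test of one coefficient. Suppose there are $N$ data points and $d$ features, with a well-conditioned second moment matrix and $\|x\|^2\le L$. For $L\lesssim N\le L\log d$, the best worst-case KS distance is $\exp(-\Theta(N/L))$. The lower bound holds even if the ground truth function is known. For $N\ge(1+\varepsilon)L\log d$, the best distance is **exactly zero**: we construct an exactly uniform p-value that detects coefficients of the optimal order $\sqrt{L/N}$. Near the threshold, almost all of its data may be unlabeled.

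## 1 Introduction

A p-value is supposed to be uniform when the null hypothesis holds. In a Gaussian linear model, the t-test has this property at every sample size. When the ground truth is non-linear, one tests a coefficient of its best linear approximation instead. The null hypothesis then involves the unknown distribution of the features, and the t-test loses its guarantee.

Teng and Yuan (2020) fit a machine learning model, project it onto linear functions, and correct the projection on a validation set. Unlabeled data supply the second moment matrix. They prove asymptotic normality and, in a non-linear experiment, reduce the KS distance of the joint test from $0.115$ to $0.068$. How far can such improvements go? Ignoring the data gives a perfectly uniform p-value, so the question concerns tests that also have power.

We answer it for the test of a single coefficient (Theorem 1). Normalize the features so that $I\preceq\mathbb E(xx^T)\preceq\kappa I$, and let $\|x\|^2\le L$.

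- For $L\le N\le L\log d$, every powerful test has KS distance at least $e^{-CN/L}$ under some null distribution. A perfect machine learning model does not help (Theorem 2).
- This rate is attained, up to the constant in the exponent (Theorem 3).
- From $N=(1+\varepsilon)L\log d$ on, the KS distance can be zero under all null distributions at once, with no loss in the order of the detectable coefficient (Theorem 4).

Thus the optimal error decreases exponentially until it is polynomially small in $d$, and then vanishes at a sharp threshold.

## 2 Related Work

Three lines of research are close to ours.

**Parameter Inference** under misspecification goes back to the sandwich estimator of White (1980). Machine learning and unlabeled data are used by Chakrabortty and Cai (2018), Teng and Yuan (2020), and Angelopoulos et al. (2023). In growing dimension, the closest result we know is due to Chang, Kuchibhotla and Rinaldo (2023). Under moment conditions different from our assumptions, they bound the KS distance of a studentized, bias-corrected estimator by $N^{-1/3}+\sqrt{d/N}+d^{3/2}/N$, up to logarithms. Such bounds concern a particular statistic, whereas we optimize over all tests.

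**Exact Tests** for regression coefficients exist when the errors are exchangeable (Lei and Bickel, 2021), which misspecification generally rules out. Betting gives finite-sample level control for bounded means (Waudby-Smith and Ramdas, 2024; Martinez-Taboada and Ramdas, 2026). That null hypothesis is linear in the distribution, while ours is a polynomial constraint of degree $d$. Studying exact tests through analytic properties of the power function is an idea of Linnik (1968). For multinomial data, McCormack (2025) identifies the smallest sample size admitting a non-trivial unbiased test with the degree of a separating polynomial. That notion allows power arbitrarily close to the level. We require substantial power and also treat approximate correctness.

**Exact Sampling** supplies our tools. Dereziński, Warmuth and Hsu (2019) remove the bias of least squares by volume sampling. Their sampler uses $O(Ld\log d)$ points and is exact provided a covariance estimate is accurate. Anari, Liu and Vuong (2022) obtain approximate samples from nearly linear-size subsamples. We need many exact samples within a fixed budget, and a failure must not bias the output. This is interruptibility in the sense of Fill (1998). The integral behind our sampler (Lemma 2) is an instance of the localization formula used by Brydges and Imbrie (2003); see Helmuth (2016) for hyperplane arrangements. We include an elementary proof and do not claim the identity as new. Theorem 3 combines the classical random truncation of a Neumann series with the Bernoulli factory of Nacu and Peres (2005).

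## 3 Preliminaries

The data are i.i.d. copies of $(x,y)\sim P$ on $\mathbb R^d\times\mathbb R$. Write
$$\Sigma=\mathbb E(xx^T),\qquad A=\Sigma^{-1},\qquad \mu=\mathbb E(xy),\qquad w^*=A\mu .$$
We test $H_0:w_1^*=0$, and call $P$ *null* if it satisfies $H_0$.

**Assumption 1 (Bounded Data).** Almost surely $\|x\|^2\le L$ and $|y|\le1$. The matrix $\Sigma$ is invertible.

**Assumption 2 (Conditioning).** $I\preceq\Sigma\preceq\kappa I$.

Let $\mathcal P$ be the class of distributions satisfying both assumptions. Taking traces shows that $L\ge d$. The test may use $L$ and $\kappa$.

These conditions are normalized forms of those of Teng and Yuan, with $L$ in the role of their $K^2d$. They also assume that the *sample* second moment matrix is well conditioned. We restrict only the population, and we allow noisy labels.

**Definition 1 (Correctness).** A *p-value* is a $[0,1]$-valued function $p$ of the data and of independent randomness. Its error under $P$ is
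$$KS(p,P)=\sup_{\alpha\in[0,1]}|P(p\le\alpha)-\alpha|.$$

If a statistic is within KS distance $\delta$ of $\mathcal N(0,1)$, its two-sided p-value has error at most $2\delta$. Our lower bounds therefore cover all studentized estimators.

**Definition 2 (Optimal Correctness).** Consider the p-values computed from $N$ labeled points such that $P(p\le0.05)\ge0.9$ for all $P\in\mathcal P$ with $|w_1^*|\ge\rho$. Taking the infimum over them, set
$$KS^*(N,\rho)=\inf_p\ \sup_{P\in\mathcal P\text{ null}}KS(p,P).$$

Throughout, $\varepsilon\in(0,1)$ is fixed and logarithms are natural. The positive constants $c,C,d_0$ depend only on $\kappa$ and $\varepsilon$, and may change between occurrences.

## 4 Significance Test

We state the main result first and then the three bounds behind it. All proofs are in Appendix A.

**Theorem 1 (Optimal Correctness).** Let $\kappa\ge20$, $d\ge d_0$ and $N\ge L\ge4d$.

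(a) If $0<\rho\le c\sqrt{L/N}$, then $KS^*(N,\rho)\ge1/2$.

(b) If $C\sqrt{L/N}\le\rho\le1/2$ and $N\le L\log d$, then
$$e^{-CN/L}\le KS^*(N,\rho)\le e^{-cN/L}.$$

(c) If $\rho\ge C\sqrt{L/N}$ and $N\ge(1+\varepsilon)L\log d$, then $KS^*(N,\rho)=0$, and the infimum is attained.

### 4.1 The Unavoidable Error

**Theorem 2 (Lower Bound).** Let $\kappa\ge20$, $d\ge27$ and $L\ge4d$. There are a distribution $P^\circ\in\mathcal P$ with $w_1^*=1/2$ and a family $\mathcal Q\subset\mathcal P$ of null distributions, all with $y=f^*(x)$ for the same function $f^*$, such that the following holds.

If $p$ uses $N$ points and $KS(p,Q)\le\delta$ for all $Q\in\mathcal Q$, then for every $\alpha\in[0,1]$,
$$P^\circ(p\le\alpha)\le\alpha+e^{100N/L}\delta^{\omega}+\frac12\sqrt{\frac{e^{N/(L-1)}}{d-2}}.\tag{1}$$
Here $\omega>0$ is an absolute constant.

**Remark:** Since $f^*$ is common to all these distributions, it may be given to the test. If $N\le L(\log d-s)$ with $s\ge0$, an exactly uniform p-value has power at most $\alpha+e^{-s/2}$ at $P^\circ$. If $N/L$ stays bounded as $d\to\infty$, no statistic that yields a powerful test is asymptotically normal uniformly over the null.

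### 4.2 Approach Based on a Machine Learning Model

Our tests need only some of the labels. Suppose $n$ of the $N$ points are labeled, where $2N/L\le n\le N$. Let $f^1:\mathbb R^d\to[-1,1]$ be a model trained on separate data, with $f^1=0$ allowed. Let $\sigma\in[0,2]$ be a guess for its root mean squared error, and put
$$r=\sqrt{\frac LN}+\sigma\sqrt{\frac Ln}+\frac{\sqrt N}{n}.$$
Both tests below have the following power guarantee. For all $P\in\mathcal P$ with $\mathbb E(y-f^1(x))^2\le\sigma^2$ and all $\alpha\in(0,1/2]$,
$$|w_1^*|\ge Cr\sqrt{\log(1/\alpha)}\quad\Longrightarrow\quad P(p\le\alpha)\ge1-\alpha-e^{-cN/L}.\tag{2}$$
Their correctness does not depend on the quality of $f^1$ or of the guess $\sigma$.

The model enters through the residual correction $x(y-f^1(x))$ used by Teng and Yuan. Clipping a sum of such terms would change the direction of its mean. Stopping the sum preserves that direction.

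**Lemma 1 (Bounded Label Vectors).** Let $g,h\ge1$ be integers and let Assumption 1 hold. From $g$ labeled points and $gh$ further unlabeled points, one can compute a vector $V$ with $\|V\|\le1$ and $\mathbb EV=\lambda\mu$ for a scalar $\lambda=\lambda(P)>0$. If also $P\in\mathcal P$ and $\mathbb E(y-f^1(x))^2\le\sigma^2$, then
$$\frac1\lambda\le\frac43\left(\sqrt\kappa+2\sqrt{\frac{L\sigma^2}g+\frac L{gh}}+\frac{3\sqrt L}g\right).$$

Pairing $V$ with a bounded vector whose mean is proportional to $Ae_1$ gives a coin that is fair exactly under $H_0$. That vector can be built from a random number of unlabeled points, so the only error comes from running out of data.

**Theorem 3 (Exponentially Small Error).** If $d\ge d_0$ and $N\ge CL$, there is a p-value that satisfies (2) and has $KS(p,P)\le e^{-cN/L}$ for every null $P\in\mathcal P$.

**Remark:** The p-value $\min\{1,p+e^{-cN/L}\}$ is conservative, so valid and powerful tests already exist at $N=CL$. Theorem 2 measures the additional cost of reporting the true significance level.

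### 4.3 Removing the Error

To reach zero error, we need coins that remain fair when we condition on not running out of data. We obtain them from the following identity.

**Lemma 2 (A Normalization Identity).** Let $x_1,\dots,x_M$ span $\mathbb R^d$, and let $D=\{u\in\mathbb C^d:|x_i^Tu|<1\text{ for all }i\}$. Then
$$\frac1{\pi^d}\int_D\ \prod_{i}\big(1-|x_i^Tu|^2\big)\ \det\left(\sum_i\frac{x_ix_i^T}{1-|x_i^Tu|^2}\right)du=1 .$$

Let $\nu$ be a finite measure on vectors in the unit ball of $\mathbb R^d$, which may carry marks. Suppose $\Sigma_\nu=\int xx^Td\nu$ is invertible. *Volume sampling* $\mathrm{VS}(\nu)$ is the law of an unordered $d$-tuple $B$ with density $\det(B)^2/\det\Sigma_\nu$ with respect to $\nu^{\otimes d}/d!$. It has mass one by the continuous Cauchy–Binet formula.

**Lemma 3 (Sampling with Unbiased Failure).** Let $k,m$ be integers with $1\le k\le m<t/2$. There is a randomized procedure, depending only on $(d,k,m,t)$, that reads a Poisson process of intensity $t(1+k/m)\nu$ and either fails or returns $B_1,\dots,B_k$. For every $\nu$ as above:

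(i) On the event of success, the output has sub-probability law $q\cdot\mathrm{VS}(\nu)^{\otimes k}$, where $q$ is the probability of success.

(ii) If $\Sigma_\nu\succeq I$, then $1-q\le(k+1)\,d\,e^{-t}\left(\dfrac{et}{2m}\right)^{2m}$.

We apply the lemma to the unlabeled points mixed with the marked vectors $(e_1\pm V)/2$. When a volume sample contains exactly one marked vector, its mark is a fair coin under $H_0$.

**Theorem 4 (Exact Test).** If $d\ge d_0$ and $N\ge(1+\varepsilon)L\log d$, there is a p-value that satisfies (2) and is exactly uniform under every null distribution obeying Assumption 1.

**Remark:** Take $N$ of order $L\log d$ and a coefficient of fixed size. Then $O(L)$ labels suffice without a model, and $O(\sigma^2L+\sqrt{L\log d})$ suffice with a model of error $\sigma$. Machine learning thus reduces the number of labels our test needs. By Theorem 2, it cannot move the threshold for the total number of points.

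## 5 A Hard Non-linear Scenario

This section gives the example behind Theorem 2. It has two common groups and $d-2$ rare groups, each with its own indicator feature. Let $f^*(x)=\mathbf 1\{\|x\|=2\}$, and write $[a]$ for the point mass at $(a,f^*(a))$. For $3\le j\le d$, set
$$a_j=\sqrt L\,e_j,\qquad a_j'=\sqrt{L/2}\,(e_2+e_j),\qquad a''=\sqrt{L/5}\,(2e_1+e_2).$$
The alternative is
$$P^\circ=\frac14[2e_1]+\frac14[2e_2]+\frac1L\sum_{j=3}^d[a_j]+\Big(\frac12-\frac{d-2}L\Big)[0].$$
It has $\Sigma=I$ and $w^*=(1/2,1/2,0,\dots,0)$. For $s\in\mathbb C$, define a complex measure of total mass one by
$$Q_{j,s}=\frac1{L-1}\Big(LP^\circ-[a_j]+(s^2-s)[a_j]+2s[a_j']+5s[a'']-(s^2+6s)[0]\Big).$$
The null family is $\mathcal Q=\{Q_{j,s}:3\le j\le d,\ 2\le s\le3\}$.

The rejection probability is a polynomial in $s$, so correctness on $[2,3]$ constrains it at $s=0$. But $Q_{j,0}$ is just $P^\circ$ with group $j$ removed. Below the threshold, many groups are absent from the sample anyway, and the test cannot notice one more.

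## 6 Conclusion

We found the optimal KS distance for a coefficient test in a misspecified linear model, up to the constant in its exponent, and the sharp sample size at which it becomes zero. The exact exponent and the behavior inside the transition window remain open. We do not claim that the dependence of $r$ on the number of labels is optimal.

## Broader Impact

Rare categories are common in social data. Our example shows that they can limit the accuracy of a p-value even when the coefficient of interest belongs to a common category. Our tests are randomized and establish what is statistically possible. We have not studied their running time or practical performance.

## A Proofs

### A.1 The Proof of Theorem 2

**The family is null.** Let $s\in[2,3]$. We have $s^2-s\ge2$ and $s^2+6s\le27\le L/4$, while $P^\circ$ puts mass at least $1/4$ at the origin. Hence $Q_{j,s}$ is a probability measure.

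Up to the common factor $L/(L-1)$, its moments on the coordinates $(1,2,j)$ are
$$\Sigma=\begin{pmatrix}1+4s&2s&0\\2s&1+2s&s\\0&s&s^2\end{pmatrix},\qquad\mu=\begin{pmatrix}1/2\\1/2\\0\end{pmatrix}.\tag{3}$$
The remaining coordinates form a separate identity block, on which $\mu$ vanishes. The matrix in (3) dominates $\mathrm{diag}(1,1,s^2-s)\succeq I$, and its row sums are at most $19$. Since $L\ge108$, it follows that $Q_{j,s}\in\mathcal P$. The solution of $\Sigma w=\mu$ is $\big(0,\frac1{4s},-\frac1{4s^2}\big)$, so $Q_{j,s}$ is null.

**Continuation to $s=0$.** Let $\phi$ be the conditional probability of $\{p\le\alpha\}$ given the data, and define the polynomial
$$F_j(s)=\int(\phi-\alpha)\,dQ_{j,s}^{\otimes N}.$$
On $[2,3]$ we have $|F_j|\le\delta$. For $|s|\le4$, the total variation norm of $Q_{j,s}$ is at most $1+88/(L-1)$, so $|F_j(s)|\le e^{100N/L}$.

Let $\omega>0$ be the harmonic measure of $[2,3]$, seen from $0$, in the domain $\{|s|<4\}\setminus[2,3]$. By the two-constants theorem (Ransford, 1995), a polynomial bounded by $\delta$ on the slit and by $M$ on the disc is bounded by $\delta^\omega M^{1-\omega}$ at $0$. Therefore
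$$\mathbb E_{Q_{j,0}}\phi\le\alpha+e^{100N/L}\delta^\omega .\tag{4}$$

**Hiding the missing group.** Let $E_j$ be the event that $a_j$ does not occur in the sample, and put $\pi_0=(1-1/L)^N$. The average of the measures $Q_{j,0}^{\otimes N}$ over $j$ has density
$$Z=\frac1{(d-2)\pi_0}\sum_{j=3}^d\mathbf 1_{E_j}$$
with respect to $(P^\circ)^{\otimes N}$. For $i\ne j$, we have $P^\circ(E_i\cap E_j)=(1-2/L)^N\le\pi_0^2$. Thus
$$\mathrm{Var}(Z)\le\frac1{(d-2)\pi_0}\le\frac{e^{N/(L-1)}}{d-2}.$$
The total variation distance between the average and $(P^\circ)^{\otimes N}$ is at most $\frac12\sqrt{\mathrm{Var}(Z)}$. Averaging (4) over $j$ gives (1). ∎

### A.2 The Proof of Lemma 1

For $i\le g$, use one labeled point and $h$ unlabeled points to form
$$\xi_i=x_i\big(y_i-f^1(x_i)\big)+\frac1h\sum_{l=1}^hx_{il}f^1(x_{il}).$$
These vectors are i.i.d., with mean $\mu$ and norm at most $3\sqrt L$. Put $s^2=L\sigma^2+L/h$ and $R=g\sqrt\kappa+2s\sqrt g$. Let $S_i=\xi_1+\dots+\xi_i$. Let $\tau$ be the first $i$ with $\|S_i\|>R$, or $g$ if there is none. Define
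$$V=\frac{S_\tau}{R+3\sqrt L}.$$
Then $\|V\|\le1$. Wald's identity gives $\mathbb EV=\lambda\mu$ with $\lambda=\mathbb E\tau/(R+3\sqrt L)$.

Under the additional hypotheses, $\|\mu\|\le\sqrt\kappa$ and $\mathbb E\|\xi_i-\mu\|^2\le s^2$. Doob's inequality gives
$$P\Big(\max_{i\le g}\|S_i-i\mu\|>2s\sqrt g\Big)\le\frac14 .$$
Outside this event $\tau=g$. Hence $\mathbb E\tau\ge3g/4$, which is the stated bound. ∎

### A.3 Steps Shared by Theorems 3 and 4

**Splitting the data.** Fix $\eta\in(0,1/6]$, depending only on $\varepsilon$, such that
$$\frac{1+6\eta}{1+\varepsilon}+2\eta\log\frac e{2\eta}\le1-\eta .\tag{5}$$
Set
$$t=\frac N{(1+6\eta)L},\qquad g=\min\Big\{\Big\lfloor\frac n{2t}\Big\rfloor,\lfloor\eta L\rfloor\Big\},\qquad h=\Big\lfloor\frac{\eta L}g\Big\rfloor .$$
We have $g,h\ge1$, because $n\ge2t$ and $L\ge d_0\ge1/\eta$. In both theorems, the hypotheses allow us to assume that $t$ exceeds any given constant.

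Build $\lfloor2t\rfloor$ independent copies of $V$ by Lemma 1. This uses at most $n$ labels and at most $4\eta tL$ points in total. At least $(1+2\eta)tL$ points remain. We call them *design points* and ignore their labels.

Since $1/g\le4t/n+2/(\eta L)$ and $gh\ge\eta L/2$, Lemma 1 gives, under the hypotheses of (2),
$$\frac1\lambda\le C\Big(1+\sigma\sqrt{\frac{Lt}n}+\frac{t\sqrt L}n\Big)\le Cr\sqrt t .\tag{6}$$

**The sign test.** Given i.i.d. $\zeta_1,\dots,\zeta_k\in[-1,1]$, round each independently to $\pm1$ while preserving its conditional mean. Let $T$ be the sum of the signs. Let $T_0$ be an independent sum of $k$ fair signs and $U_0$ an independent uniform variable, and set
$$p=P(|T_0|>|T|\mid T)+U_0\,P(|T_0|=|T|\mid T).$$
If $\mathbb E\zeta_1=0$, then $T$ and $T_0$ have the same law, so $p$ is exactly uniform.

Hoeffding's inequality gives $p\le2e^{-T^2/(2k)}$. It also gives $|T|\ge k|\mathbb E\zeta_1|-\sqrt{2k\log(1/\alpha)}$ with probability at least $1-\alpha$. Thus $P(p\le\alpha)\ge1-\alpha$ whenever $|\mathbb E\zeta_1|\ge2\sqrt{2\log(2/\alpha)/k}$.

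By (6), to prove (2) it suffices to produce such variables, apart from a failure of probability at most $e^{-ct}$, with
$$k\ge ct,\qquad|\mathbb E\zeta_1|\ge\lambda|w_1^*|/8 .\tag{7}$$

### A.4 The Proof of Theorem 3

We use the following result of Nacu and Peres (2005). There is an algorithm that reads i.i.d. Bernoulli$(q)$ bits, for unknown $q\in[0,1/4]$, and outputs a Bernoulli$(2q)$ bit. The number $\tau$ of bits read satisfies $P(\tau>j)\le C_0c_0^j$, with absolute constants $C_0$ and $c_0<1$.

In particular, there is an absolute $a>0$ with $\mathbb Ee^{a\tau}\le3/2$ for all such $q$. Letting $q\to0$ shows that the algorithm never outputs $1$ after reading only zeros.

Suppose for now that the design points are unlimited. Put $b=\lceil3L\rceil\le4L$ and $B=(I-\Sigma/L)^b$.

**A doubling step.** Given $v$ with $\|v\|\le1$, a *trial* uses $b$ fresh points to compute
$$v'=\prod_{i=1}^b(I-x_ix_i^T/L)\,v .$$
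The trial succeeds with probability $\|v'\|$, and its value is then $v'/\|v'\|$. For every vector $z$,
$$\|(I-xx^T/L)z\|^2\le\|z\|^2-(x^Tz)^2/L.$$
Hence $\|v'\|\le1$, and the success probability satisfies $q\le(1-1/L)^{b/2}<1/4$.

Feed the success indicators of independent trials to the algorithm. If it outputs $1$, return the value of the first successful trial. Otherwise return $0$.

Suppose $q>0$. Given all the indicators, the value of a successful trial has mean $\mathbb Ev'/q=Bv/q$. The returned vector therefore has norm at most one and mean $2Bv$. This also holds when $q=0$, since then $Bv=0$.

**Inverting $\Sigma$.** Draw $i$ uniformly from $\{0,\dots,b-1\}$, and apply $i$ fresh factors $I-xx^T/L$ to $e_1$. The result has mean $\frac Lb(I-B)Ae_1$. Then apply $J$ doubling steps, where $J$ is independent and $P(J=j)=2^{-j-1}$ for $j\ge0$. The final vector $U$ satisfies $\|U\|\le1$ and
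$$\mathbb EU=\sum_{j\ge0}2^{-j-1}(2B)^j\,\frac Lb(I-B)Ae_1=\frac L{2b}Ae_1 .$$
Thus $\zeta=U^TV\in[-1,1]$ has mean $\frac L{2b}\lambda w_1^*$.

**The budget.** Let $W$ be the number of blocks of $b$ points used for one copy of $U$. Conditioning successively on the doubling steps gives
$$\mathbb Ee^{aW}\le e^a\sum_{j\ge0}2^{-j-1}(3/2)^j=2e^a.$$
Take $k=\lfloor c_1t\rfloor$ copies, with $c_1>0$ a small absolute constant. They use more than $t/4$ blocks with probability at most $(2e^a)^ke^{-at/4}\le e^{-at/8}$. In that case output $p=1$. Otherwise they use at most $tL$ design points, and we apply the sign test.

This p-value agrees with the one based on unlimited data except with probability $e^{-at/8}$. The latter is uniform under $H_0$, and its variables satisfy (7). Both claims follow. ∎

### A.5 The Proof of Lemma 2

Write $z_i=x_i^Tu$ and $s_i=|z_i|^2$. For $|S|=d$, let $\Delta_S$ be the squared determinant of $(x_i)_{i\in S}$. Let $\varphi_1,\dots,\varphi_M$ be smooth functions on $[0,\infty)$ that decay rapidly together with all their derivatives. Define
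$$\Phi(u)=\sum_{|S|=d}\Delta_S\prod_{i\in S}\big(-\varphi_i'(s_i)\big)\prod_{i\notin S}\varphi_i(s_i).$$
We claim that $\int_{\mathbb C^d}\Phi=0$ if some $\varphi_i(0)=0$. By symmetry take $i=1$, and write $\varphi_1(s)=s\psi(s)$ with $\psi$ smooth.

In the following computation, $S$ and $T$ are subsets of $\{2,\dots,M\}$ of sizes $d$ and $d-1$. For any $E\subseteq\{2,\dots,M\}$, put
$$\Pi_E=\prod_{i\in E}\big(-\varphi_i'(s_i)\big)\prod_{i\ge2,\ i\notin E}\varphi_i(s_i).$$
Define $n_T\in\mathbb R^d$ by $\langle n_T,v\rangle=\det((x_i)_{i\in T},v)$, where $\langle\cdot,\cdot\rangle$ is bilinear. Set
$$W=\sum_T\Pi_T\langle n_T,x_1\rangle n_T,\qquad\Xi=\sum_S\Pi_S\Delta_S .$$
Then $\Phi=\varphi_1(s_1)\Xi-\varphi_1'(s_1)\langle x_1,W\rangle$.

Take gradients and divergences with respect to the Wirtinger derivatives $\partial/\partial u_j$, so that $\nabla s_i=\bar z_ix_i$. Since $n_T$ is orthogonal to $x_i$ for $i\in T$, only the factors outside $T$ contribute to the divergence:
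$$\operatorname{div}W=-\sum_S\Pi_S\sum_{i\in S}\langle n_{S\setminus i},x_1\rangle\langle n_{S\setminus i},x_i\rangle\,\bar z_i .$$
Cramer's rule gives
$$\sum_{i\in S}\langle n_{S\setminus i},x_1\rangle\langle n_{S\setminus i},x_i\rangle\,x_i=\Delta_Sx_1,$$
with both sides zero when $\Delta_S=0$. Hence $\operatorname{div}W=-\bar z_1\Xi$, and
$$\operatorname{div}\big(z_1\psi(s_1)W\big)=\varphi_1'(s_1)\langle x_1,W\rangle-\varphi_1(s_1)\Xi=-\Phi .$$
Every term of this vector field contains a rapidly decaying factor in each $s_i$. The $x_i$ span, so the field decays rapidly in $u$, and its divergence integrates to zero. This proves the claim.

By multilinearity, $\int\Phi$ depends only on the values $\varphi_i(0)$. For $\varphi_i(s)=e^{-s}$, Cauchy–Binet gives $\Phi=\det(G)e^{-u^*Gu}$ with $G=\sum_ix_ix_i^T$. So $\int\Phi=\pi^d$ whenever all $\varphi_i(0)=1$.

Finally, let all $\varphi_i$ equal one smooth function supported in $[0,1]$, with $\varphi(0)=1$ and $0\le-\varphi'\le2$. Let $-\varphi'\to1$ pointwise on $(0,1)$. The set $D$ is bounded, so dominated convergence gives
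$$\int_D\sum_{|S|=d}\Delta_S\prod_{i\notin S}(1-s_i)\,du=\pi^d,$$
where $S$ now ranges over all $d$-subsets of $\{1,\dots,M\}$. By Cauchy–Binet, this is the lemma. ∎

### A.6 The Proof of Lemma 3

Point configurations are counted with multiplicity. Write
$$G(X)=\sum_{x\in X}xx^T,\qquad\gamma^X=\prod_{x\in X}\gamma(x),\qquad\Lambda=\sum_{j\ge0}\frac{\nu^{\otimes j}}{j!}.$$
A Poisson process of intensity $\gamma\nu$ has law $\mathrm{Poi}_\gamma(dX)=e^{-\int\gamma\,d\nu}\gamma^X\Lambda(dX)$. Counting subsets gives, for $F\ge0$,
$$\int\sum_{S\subseteq X}F(S,X\setminus S)\,\Lambda(dX)=\iint F(S,Y)\,\Lambda(dS)\Lambda(dY).\tag{8}$$
We interpret $\det(B)^2$ as zero unless $|B|=d$.

**The procedure.** Put $\theta=t/m$. Randomly split the input into independent Poisson processes: $X_0$ of intensity $t\nu$, and $k$ reserves of intensity $\theta\nu$ each. Start with $\gamma_0\equiv t$ and run $k$ rounds.

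A round receives a configuration $X$, a function $0\le\gamma\le t$ that is positive on $X$, and a fresh reserve $R$. For $u\in\mathbb C^d$, set
$$\gamma_u(x)=\big(\gamma(x)-|x^Tu|^2\big)_+,\qquad O_u=\{\gamma_u=0\},\qquad R_u=R\cap O_u .$$
Choose $u$ and $S\subseteq X$ according to the density
$$\Psi(u,S)=\frac{\det(S\cup R_u)^2}{\pi^d\,\theta^{|R_u|}}\cdot\frac{\gamma_u^{X\setminus S}}{\gamma^X}\cdot\mathbf 1\{X\cap O_u=\emptyset\}\,\mathbf 1\{G(X\setminus S)\succeq mI\},$$
and fail with the remaining probability. Output $B=S\cup R_u$, and pass $X\setminus S$ and $\gamma_u$ to the next round.

**The density has mass at most one.** Fix $u$ for which some $\Psi(u,S)$ is nonzero, and put $H=\sum_{x\in X}xx^T/\gamma_u(x)$. Then $H\succeq G(X)/t\succeq I/\theta$.

Let $Z$ be the matrix whose rows are the points of $R_u$. Compare the coefficients of $z^{|R_u|}$ in
$$\det(H+zZ^TZ)=\det(H)\det(I+zZH^{-1}Z^T).$$
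By Cauchy–Binet and then Hadamard's inequality,
$$\sum_{S\subseteq X}\frac{\det(S\cup R_u)^2}{\gamma_u^S}=\det(H)\det(ZH^{-1}Z^T)\le\theta^{|R_u|}\det H .$$
Consequently $\sum_S\Psi(u,S)\le\pi^{-d}(\gamma_u^X/\gamma^X)\det H$. The right side is the integrand of Lemma 2 for the vectors $x/\sqrt{\gamma(x)}$, $x\in X$. The condition $X\cap O_u=\emptyset$ says exactly that $u$ lies in the corresponding set $D$. Thus $\int\sum_S\Psi\,du\le1$.

**Proof of (i).** Suppose $X\sim\mathrm{Poi}_\gamma$. For fixed $u$, the configuration $R_u$ has density $e^{-\theta\nu(O_u)}\theta^{|R_u|}$ with respect to $\Lambda$, restricted to configurations in $O_u$.

Multiply $\Psi$ by these two Poisson densities. The factors $\gamma^X$ and $\theta^{|R_u|}$ cancel. Apply (8) once to separate $S$ from $Y=X\setminus S$. Apply it again to merge $S\subseteq O_u^c$ and $R_u\subseteq O_u$ into $B$; every $B$ has exactly one such decomposition. The joint sub-probability law of $(u,B,Y)$ is then
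$$e^{-\int(\gamma-\gamma_u)d\nu-\theta\nu(O_u)}\ \frac{du}{\pi^d}\ \det(B)^2\Lambda(dB)\ \mathbf 1\{G(Y)\succeq mI\}\,\mathrm{Poi}_{\gamma_u}(dY).$$

The indicator may be dropped when computing the next round, because that round always fails if $G(Y)\not\succeq mI$. By induction, with $\gamma_j(x)=\big(t-\sum_{l\le j}|x^Tu_l|^2\big)_+$, the law after $k$ rounds is
$$e^{-\int(t-\gamma_k)d\nu-\theta\sum_{j=1}^k\nu(\gamma_j=0)}\prod_{j=1}^k\left[\frac{\det\Sigma_\nu}{\pi^d}\,du_j\ \mathrm{VS}(\nu)(dB_j)\right]\mathbf 1\{G(Y)\succeq mI\}\,\mathrm{Poi}_{\gamma_k}(dY).\tag{9}$$
The $B_j$ appear only in the factors $\mathrm{VS}(\nu)(dB_j)$. Integrating out the other variables proves (i).

**Proof of (ii).** Put $b(x)=\sum_{j\le k}|x^Tu_j|^2$. Then
$$\int(t-\gamma_k)\,d\nu\le\sum_ju_j^*\Sigma_\nu u_j,\qquad\{\gamma_j=0\}\subseteq\{b\ge t\}.$$
Now let the $u_j$ be independent complex Gaussians with density $\pi^{-d}\det(\Sigma_\nu)e^{-u^*\Sigma_\nu u}$. Given them, let $Y\sim\mathrm{Poi}_{\gamma_k}$. Integrating (9) gives
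$$q\ge\mathbb E\big[e^{-\theta k\nu(b\ge t)}\mathbf 1\{G(Y)\succeq mI\}\big],$$
and therefore
$$1-q\le\theta k\,\mathbb E\nu(b\ge t)+P\big(G(Y)\not\succeq mI\big).\tag{10}$$

Let $\hat x=\Sigma_\nu^{-1/2}x$ and $\ell(x)=\|\hat x\|^2$. Then $\ell\le1$ and $\int\ell\,d\nu=d$. For fixed $x$, the variable $b(x)$ has the law of $\ell(x)\Gamma$, where $\Gamma\sim\mathrm{Gamma}(k,1)$. Set $\beta=\log\frac t{2m}>0$ and $\bar\beta=1-e^{-\beta}$.

For the first term of (10), use
$$\mathbf 1\{\ell\Gamma\ge t\}\le\frac{\ell\Gamma}te^{\bar\beta(\Gamma-t)},\qquad\mathbb E\,\Gamma e^{\bar\beta\Gamma}=ke^{\beta(k+1)}.$$
These give
$$\theta k\,\mathbb E\nu(b\ge t)\le\frac{k^2}m\,d\,e^{\beta(k+1)-\bar\beta t}\le kd\,e^{2\beta m-\bar\beta t}.\tag{11}$$

For the second term, we use Lemma 3.4 of Tropp (2012): independent random symmetric matrices satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{Z_i}\Big).$$
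Apply it given the $u_j$ and $|Y|$, and then average over the Poisson variable $|Y|$. Since $e^{-\beta\hat x\hat x^T}-I\preceq-\bar\beta\hat x\hat x^T$, we obtain
$$\mathbb E\Big[\operatorname{tr}e^{-\beta\sum_{x\in Y}\hat x\hat x^T}\,\Big|\,u_1,\dots,u_k\Big]\le\operatorname{tr}\exp\Big(-\bar\beta\int\gamma_k\,\hat x\hat x^Td\nu\Big)\le\int e^{-\bar\beta\gamma_k}\,\ell\,d\nu .$$
The last step is Jensen's inequality for the probability measures $(v^T\hat x)^2\nu(dx)$, summed over an orthonormal eigenbasis $v$ of $\int\gamma_k\hat x\hat x^Td\nu$.

We have $\gamma_k\ge t-b$ and $\mathbb Ee^{\bar\beta b(x)}\le e^{\beta k}$. Also, $\sum_{x\in Y}\hat x\hat x^T\succeq mI$ implies $G(Y)\succeq m\Sigma_\nu\succeq mI$. Markov's inequality now gives
$$P\big(G(Y)\not\succeq mI\big)\le d\,e^{\beta(m+k)-\bar\beta t}\le d\,e^{2\beta m-\bar\beta t}.\tag{12}$$
Finally, $e^{2\beta m-\bar\beta t}=e^{-t}\big(\frac{et}{2m}\big)^{2m}$. Substituting (11) and (12) into (10) proves (ii). ∎

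### A.7 The Proof of Theorem 4

Use the split of Section A.3, and put
$$m=\lfloor\eta t\rfloor,\qquad k=\lfloor\eta m\rfloor,\qquad t'=t(1+k/m)\le(1+\eta)t.$$
Each design point gives an unmarked vector $x/\sqrt L$. Each copy of $V$, together with an independent fair sign, gives a vector $(e_1\pm V)/2$ marked by that sign. All these vectors lie in the unit ball.

**The test.** Draw independent $M_0\sim\mathrm{Poisson}(t'L)$ and $M_1\sim\mathrm{Poisson}(t')$. If fewer than $M_0$ unmarked vectors or fewer than $M_1$ marked vectors are available, output an independent uniform number.

Otherwise run Lemma 3 on $M_0$ unmarked and $M_1$ marked vectors. If it fails, again output an independent uniform number. If it succeeds, let $\zeta_j$ be the mark in $B_j$ when $B_j$ contains exactly one marked vector, and let $\zeta_j=0$ otherwise. Apply the sign test.

**The mean of $\zeta_j$.** Consider first unlimited data, with $M_0$ and $M_1$ Poisson of means $t'La$ and $t'b$, for arbitrary $a,b>0$. The input is a Poisson process of intensity $t'\nu$, where
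$$\Sigma_\nu=a\Sigma+\Sigma_++\Sigma_-,\qquad\Sigma_\pm=\frac b8\,\mathbb E(e_1\pm V)(e_1\pm V)^T .$$
By Lemma 3(i), given success the $B_j$ are i.i.d. from $\mathrm{VS}(\nu)$. By the continuous Cauchy–Binet formula, the numbers of vectors marked $+$ and $-$ in $B_j$ have generating function
$$\frac{\det(a\Sigma+z_+\Sigma_++z_-\Sigma_-)}{\det\Sigma_\nu}.$$
Its linear coefficients are $P(\zeta_j=1)$ and $P(\zeta_j=-1)$. Subtracting them gives
$$\mathbb E\zeta_j=\frac{\det(a\Sigma)}{\det\Sigma_\nu}\cdot\frac{\operatorname{tr}\big(A(\Sigma_+-\Sigma_-)\big)}a=\frac{\det(a\Sigma)}{\det\Sigma_\nu}\cdot\frac b{2a}\,\lambda w_1^* .\tag{13}$$

**Exactness at a fixed sample size.** Let $P$ be null and satisfy Assumption 1. By (13), the p-value based on unlimited data is uniform for every $a,b>0$.

Fix $\alpha$. Let $\psi(i,j)$ be the probability that $p\le\alpha$ when the procedure is run on exactly $i$ unmarked and $j$ marked vectors. This number does not depend on $a$ or $b$. We have shown that
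$$\sum_{i,j\ge0}\big(\psi(i,j)-\alpha\big)\frac{(t'La)^i}{i!}\frac{(t'b)^j}{j!}=0\qquad\text{for all }a,b>0 .$$
Every coefficient of this power series must vanish, so $\psi\equiv\alpha$. The actual p-value is therefore uniform given $(M_0,M_1)$, whether or not these counts exceed the available data.

**Power.** Take $P$ as in (2) and $a=b=1$. Then $\Sigma_\nu\succeq I$, and
$$\frac{\det\Sigma_\nu}{\det\Sigma}\le\exp\operatorname{tr}\big(A(\Sigma_++\Sigma_-)\big)\le e^{1/2}<2 .$$
Thus (13) gives $|\mathbb E\zeta_j|\ge\lambda|w_1^*|/4$. Also $k\ge\eta^2t/4$ for large $t$, so (7) holds.

By Poisson tail bounds, $M_0>(1+2\eta)tL$ or $M_1>\lfloor2t\rfloor$ has probability at most $e^{-ct}$. The hypothesis on $N$ gives $\log d\le t(1+6\eta)/(1+\varepsilon)$. Since $s\mapsto(et/s)^s$ increases on $(0,t]$, Lemma 3(ii) and (5) bound the failure probability of the sampler by
$$(k+1)\exp\Big(\log d-t+2\eta t\log\frac e{2\eta}\Big)\le te^{-\eta t}.$$
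For $d\ge d_0$, these probabilities sum to at most $e^{-cN/L}$. This proves (2). ∎

### A.8 The Proof of Theorem 1

**Upper bounds.** Apply Theorems 3 and 4 with $n=N$, $f^1=0$, $\sigma=1$ and $\alpha=0.05$. Then $r\le3\sqrt{L/N}$. In (b) we have $N/L\ge4C^2$, and in (c) we have $N/L\ge\log d_0$. For large $C$ and $d_0$, the power in (2) is therefore at least $0.9$. This gives (c) and the upper bound in (b).

**The lower bound in (b).** For $N\le L\log d$, $L\ge4d$ and $d\ge27$, the last term of (1) is at most
$$\frac12\sqrt{\frac d{d-2}\,e^{(\log d)/(4d-1)}}\le0.55 .$$
Since $\rho\le1/2$, the test has power at least $0.9$ at $P^\circ$. Taking $\alpha=0.05$ in (1) yields $\delta^\omega\ge0.3\,e^{-100N/L}$. As $N\ge L$, we get $\delta\ge e^{-102N/(\omega L)}$.

**Part (a).** Put $\tau=\frac15\sqrt{L/N}$. Obtain $Q'$ from the null distribution $Q=Q_{3,2}$ by moving mass $5\tau/(L-1)$ from $a''$ to $0$. The matrix in (3) becomes
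$$\begin{pmatrix}9-4\tau&4-2\tau&0\\4-2\tau&5-\tau&2\\0&2&4\end{pmatrix},$$
and $\mu$ is unchanged. As in Section A.1, $Q'\in\mathcal P$. The determinant is at most $180$, and the numerator of $w_1^*$ in Cramer's rule is $2\tau$. Hence $w_1^*(Q')\ge\tau/90$.

Under $Q$, both affected atoms have mass at least $10/(L-1)$, so $\chi^2(Q'\,\|\,Q)\le5\tau^2/(L-1)$. Relative entropy is at most $\chi^2$. By Pinsker's inequality, the $N$-fold products are at total variation distance at most
$$\sqrt{\frac{5N\tau^2}{2(L-1)}}<0.32.$$
If $\rho\le\frac1{450}\sqrt{L/N}$, the test must have power at least $0.9$ at $Q'$. This forces $Q(p\le0.05)\ge0.58$, so $KS(p,Q)>1/2$. ∎
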